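# The Price of Summary Statistics in Bounded Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many policies for stochastic bandits with rewards in $[0,1]$ see each arm only through a few statistics, such as its empirical mean and variance. We determine the asymptotic regret available to such policies. Our main result concerns policies that remain consistent when averages of $n$ rewards are perturbed by slightly more than $1/n$. Even with unlimited memory, they must explore each arm as if it had the least favourable distribution with the same averages. This proves the optimality of the moment-based policy DMED-M, left open by Honda and Takemura (2012), under a regularity condition that DMED-M satisfies and whose scale is sharp. We then show that, when the best mean is bounded away from one, regret within a factor $1+\varepsilon$ of the Burnetas–Katehakis bound takes $\Theta(\varepsilon^{-1/2})$ moments, whereas $\Theta(\log^2(1/\varepsilon))$ well-chosen statistics are necessary and sufficient.

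## 1. Introduction

In a stochastic bandit, the amount of exploration that an arm requires depends on its whole reward distribution (Lai & Robbins, 1985; Burnetas & Katehakis, 1996). For bounded rewards, the optimal amount is attained by policies that work with the full empirical distribution (Honda & Takemura, 2010; 2015; Riou & Honda, 2020). These policies are expensive, which has motivated faster ways of processing individual rewards (Baudry et al., 2023). The most familiar policies simply keep one or two running averages per arm (Auer et al., 2002; Audibert et al., 2009).

Honda and Takemura (2012) interpolated between these extremes with DMED-M, which uses the first $d$ empirical moments. They bounded its regret and showed, without a rate, that the bound tends to the optimal one as $d\to\infty$. They left open whether it is the best bound for policies based on these moments, and suggested that it might be under some regularity conditions. The usual lower-bound argument does not decide this, because it does not use the restriction on what the policy sees. Nor is it enough to exhibit two distributions with equal moments, because their empirical moments fluctuate differently.

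This paper answers three questions:

1. What is the best asymptotic regret of a regular policy based on a given set of statistics, and does DMED-M attain it?
2. How much regret is lost by keeping only $d$ moments?
3. How much is lost by the best possible choice of $d$ statistics?

Section 2 gives the necessary background, and Section 3 introduces our regularity condition, *stability*. In Section 4.1 we answer the first question with matching upper and lower bounds on every bandit. In Section 4.2 we use this characterisation to answer the other two: the worst-case relative loss is $\Theta(d^{-2})$ for moments and $\exp(-\Theta(\sqrt d))$ for the best statistics. To our knowledge, neither the regret lower bound nor these rates were previously known. All proofs are in the appendices.

## 2. Background

Let $\mathscr P$ be the set of probability distributions on $[0,1]$, which is compact under the Wasserstein distance $W_1$. Write $m(\nu)$ for the mean of $\nu$. A *bandit* consists of $A\ge2$ arms with distributions $\nu_1,\dots,\nu_A\in\mathscr P$. We set $\mu^*=\max_a m(\nu_a)$ and exclude the degenerate case $\mu^*=1$ throughout.

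Let $\hat\nu_{a,n}$ be the empirical distribution of the first $n$ rewards of arm $a$, and let $N_a(T)$ be the number of pulls of that arm in $T$ rounds. The regret is $\sum_a(\mu^*-m(\nu_a))\,\mathbb E N_a(T)$, so we state results in terms of $\mathbb E N_a(T)$.

### 2.1 Asymptotic optimality

A policy is *consistent* if $\mathbb E N_a(T)=o(T^\alpha)$ for every bandit, every suboptimal arm $a$ and every $\alpha>0$. Define
$$D(\nu,\mu)=\inf\{\mathrm{KL}(\nu\|G): G\in\mathscr P,\ m(G)\ge\mu\}.$$
Burnetas and Katehakis (1996) showed that every consistent policy satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E N_a(T)}{\log T}\ge\frac1{D(\nu_a,\mu^*)}.\tag{1}$$
We will use the dual formula of Honda and Takemura (2010): for $\mu\in(0,1)$,
$$D(\nu,\mu)=\max_{0\le\lambda\le1}\mathbb E_{X\sim\nu}\log\Big(1+\lambda\,\frac{\mu-X}{1-\mu}\Big).\tag{2}$$

### 2.2 DMED and DMED-M

**DMED.** After $n$ pulls of arm $a$, DMED holds an estimated mean $\tilde m_{a,n}$ and an estimate $\Xi_{a,n}(\cdot)$ of $D(\nu_a,\cdot)$, both computed from $\hat\nu_{a,n}$. Let $\tilde\mu(t)$ be the largest estimated mean after round $t$. An arm with $N_a(t)=n$ is *eligible* at round $t$ if
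$$n\,\Xi_{a,n}(\tilde\mu(t))\le\log(t/n).\tag{3}$$
The policy pulls each arm once and then works in passes. The first pass pulls every arm. Each later pass pulls, once each, the arms listed during the previous pass. After each round, every eligible arm that is not still waiting in the current pass is listed. An arm with the largest estimated mean is always eligible, so no pass is empty.

**DMED-M.** This policy follows the same schedule. It takes $\Xi_{a,n}(\mu)$ to be the minimum of $D(\rho,\mu)$ over all $\rho$ whose first $d$ moments equal those of $\hat\nu_{a,n}$.

## 3. Policies based on statistics

We first specify what a policy may see.

**Definition 3.1 (Summaries).** A *summary* of dimension $d$ is a continuous map $s:\mathscr P\to\mathbb R^d$ whose first coordinate is the mean and whose level sets are convex. It is *additive* if $s(\nu)=\mathbb E_\nu\,\phi(X)$ for a continuous $\phi:[0,1]\to\mathbb R^d$. We write
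$$D_s(\nu,\mu)=\min\{D(\rho,\mu):s(\rho)=s(\nu)\}.$$

The first $d$ moments form an additive summary, denoted by $s_d$. The definition also covers nonlinear M-estimators such as expectiles.

### 3.1 A motivating example

Take $d=1$ and $\mu^*=0.6$, and suppose that an arm always pays $1/2$. Then $D\approx0.223$. The least favourable distribution with the same mean is a fair coin, which gives $D_{s_1}\approx0.020$. DMED-M therefore pulls this arm about eleven times as often as (1) requires.

The *sequence* of empirical means, however, separates the two distributions. For the constant arm it never moves, while for the coin it fluctuates on the scale $n^{-1/2}$. A policy with memory can even recover each reward by subtracting consecutive sums, so some regularity condition is unavoidable.

One might expect that the condition has to hide fluctuations of size $n^{-1/2}$. Much less turns out to be enough. A simple random walk stays in $[-b,b]$ for $n$ steps with probability $\exp(-O(1+n/b^2))$ (see Mogul'skii, 1974). If sums are resolved only to within $b\to\infty$, the coin can therefore imitate the constant arm with probability $e^{-o(n)}$. Such a factor does not affect the leading term of the regret.

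### 3.2 Stability

**Definition 3.2 (Readings and stability).** Fix a summary $s$ and a nonnegative *tolerance* sequence $\tau=(\tau_n)$. After the $n$th pull of arm $a$, the policy receives only a *reading* $R_{a,n}$, which satisfies
$$\|R_{a,n}-s(\hat\nu_{a,n})\|_\infty\le\tau_n.$$
A *reading mechanism* produces $R_{a,n}$ from the arm's first $n$ rewards and independent randomness. A *policy based on $s$* is any randomised rule that depends on past actions and readings. It is *$\tau$-stable* if it is consistent under every reading mechanism.

Stability asks only that consistency survive the perturbations, with no uniformity over mechanisms. It places no restriction on the form or the memory of the policy.

**Definition 3.3 (Admissible tolerances).** A tolerance with $\tau_n\to0$ is *admissible* for $s$ if either of the following holds:

- **(a)** $s$ is additive and $n\tau_n\to\infty$;
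- **(b)** $\tau_n\ge2\,\omega(n^{-1/4})$ for all large $n$, where $\omega(r)=\sup\{\|s(\rho)-s(\rho')\|_\infty:W_1(\rho,\rho')\le r\}$.

Compactness gives $\omega(r)\to0$ as $r\to0$, so every summary has an admissible tolerance. For moments, errors as small as $(\log\log n)/n$ qualify.

### 3.3 Imputation

To use a reading in (3), we turn it back into distributions. As in Rowland et al. (2019), we keep this step separate from the choice of statistics and call it *imputation*. Here it returns a nonempty compact set $I_{a,n}\subseteq\mathscr P$. We consider two rules:

- *Cautious imputation* takes $I_{a,n}=\{\rho:\|s(\rho)-R_{a,n}\|_\infty\le\tau_n\}$.
- *Plug-in imputation* takes $I_{a,n}=\{\rho:s(\rho)=\Pi R_{a,n}\}$, where $\Pi$ measurably selects a nearest point of $s(\mathscr P)$ in the supremum norm.

> **Algorithm 1: DMED with imputation.** Follow the schedule of Section 2.2. On receiving $R_{a,n}$, impute $I_{a,n}$ and set
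> $$\tilde m_{a,n}=\max_{\rho\in I_{a,n}}m(\rho),\qquad \Xi_{a,n}(\mu)=\min_{\rho\in I_{a,n}}D(\rho,\mu).$$

With $s=s_d$ and plug-in imputation, this is DMED-M. The projection only defines its behaviour on readings that are not valid moment vectors, and the policy does not need to know $\tau$.

## 4. Analysing policies based on statistics

### 4.1 The optimal regret constant

Our main result shows that stability limits performance even when the readings contain no error.

**Theorem 4.1.** *Let $\tau$ be admissible for a summary $s$. Every $\tau$-stable policy based on $s$, when run with exact readings, satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E N_a(T)}{\log T}\ge\frac1{D_s(\nu_a,\mu^*)}\tag{4}$$
*for every bandit and every suboptimal arm $a$.*

No assumption is made on densities or supports. The bound is attained, whatever the reading errors.

**Theorem 4.2.** *Let $\tau_n\to0$. Consider Algorithm 1 with either (i) any summary $s$ and cautious imputation, or (ii) $s=s_d$ and plug-in imputation. For every reading mechanism, bandit, suboptimal arm $a$ and $0<\kappa<D_s(\nu_a,\mu^*)$,*
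$$\mathbb E N_a(T)\le\kappa^{-1}\log T+O(1).$$
*In particular, both policies are $\tau$-stable.*

Together, these theorems give the optimality statement that Honda and Takemura (2012, Section 8) asked for.

**Corollary 4.3.** *Let $\tau_n\to0$ and $n\tau_n\to\infty$. Then DMED-M is $\tau$-stable, and with exact readings it satisfies $\mathbb E N_a(T)/\log T\to1/D_{s_d}(\nu_a,\mu^*)$. No $\tau$-stable policy based on the first $d$ moments has a smaller constant for any suboptimal arm of any bandit.*

The lower bound is not an artefact of adversarial errors, and the scale $1/n$ cannot be lowered.

**Proposition 4.4.**

*(i) Let $s$ be additive, $\tau_n>0$ and $n\tau_n\to\infty$. Suppose instead that $R_{a,n}$ is $s(\hat\nu_{a,n})$ plus independent Laplace noise of scale $\tau_n$ in each coordinate. Every policy that is consistent under this noise satisfies (4) under this noise.*

*(ii) If $n\tau_n\to0$, then some $\tau$-stable policy based on the mean alone attains (1).*

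### 4.2 Approximate optimality

By Theorems 4.1 and 4.2, using a summary multiplies the exploration of an arm by exactly $D/D_s$. We now ask how close to one this ratio can be made. Fix $h\in(0,1/4]$.

**Definition 4.5 (Deficiency).** The *deficiency* of a summary $s$ is
$$\Lambda_h(s)=\sup\Big\{1-\frac{D_s(\nu,\mu)}{D(\nu,\mu)}:\ \nu\in\mathscr P,\ m(\nu)<\mu\le1-h\Big\}.$$

This is a relative error, and the supremum includes arbitrarily small gaps $\mu-m(\nu)$.

**Theorem 4.6.** *For $d\ge3$,*
$$\frac1{204\,(d+1)^2}\le\Lambda_h(s_d)\le\frac6{h^{3/2}(d-1)^2}.$$

Moments converge slowly because the integrand in (2) is nearly singular at $x=1$. Statistics that resolve this endpoint on every scale do much better.

**Theorem 4.7.**

*(i) For $k\ge1$, let $s$ be the additive summary of dimension $k^2+k+1$ given by the functions*
$$x\qquad\text{and}\qquad\big(1-x+2^{-k}+2^{-j}\big)^{-i},\quad 0\le j\le k,\ \ 1\le i\le k.$$
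*Then $\Lambda_h(s)\le5\cdot2^{-k}/h$.*

*(ii) There is an absolute constant $C$ such that every summary of dimension $d$, additive or not, has $\Lambda_h(s)\ge e^{-C\sqrt d}$.*

Call $s$ *$\varepsilon$-sufficient* if, for an admissible $\tau$, some $\tau$-stable policy based on $s$ achieves
$$\limsup_{T\to\infty}\frac{\mathbb E N_a(T)}{\log T}\le\frac{1+\varepsilon}{D(\nu_a,\mu^*)}$$
with exact readings, for every suboptimal arm of every bandit with $\mu^*\le1-h$. By Theorems 4.1 and 4.2, this holds exactly when $\Lambda_h(s)\le\varepsilon/(1+\varepsilon)$. Theorems 4.6 and 4.7 then give the following.

**Corollary 4.8.** *No summary is $0$-sufficient. For fixed $h$ and $\varepsilon\to0$, the least $d$ for which $s_d$ is $\varepsilon$-sufficient is $\Theta(\varepsilon^{-1/2})$. The least dimension of any $\varepsilon$-sufficient summary is $\Theta(\log^2(1/\varepsilon))$.*

## 5. Conclusion

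We have shown that stable policies pay for the least favourable distribution compatible with their statistics, and need pay no more. DMED-M thus makes optimal use of its moments, although other statistics reach the same worst-case accuracy in far lower dimension.

Three questions remain. The first is the regret constant in the critical regime $\tau_n\asymp1/n$. The second is the sharp constant in the exponent of Theorem 4.7. The third is finite-time performance: our guarantees are asymptotic, and the conditioning of a summary enters their lower-order terms.

# Appendices

## A. Standard facts

On $[0,1]$, $W_1$ is at most the supremum distance between distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) therefore gives, for the empirical distribution $\hat\nu_n$ of $n$ draws from $\nu$,
$$\mathbb P\big(W_1(\hat\nu_n,\nu)>r\big)\le2e^{-2nr^2}.\tag{5}$$
By definition, $D(\nu,\mu)$ is nondecreasing in $\mu$ and vanishes for $\mu\le m(\nu)$. We also need the following known properties. Part (iii) uses the mixture argument of Cover (1991), as in Agrawal et al. (2021).

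**Lemma A.1.** *Let $\mu\in(0,1)$.*

*(i) We have $2(\mu-m(\nu))_+^2\le D(\nu,\mu)\le\log\frac1{1-\mu}$. For $0<\delta<\mu$, we have $D(\nu,\mu-\delta)\le(1-\delta)D(\nu,\mu)$.*

*(ii) $D$ is jointly continuous on $\mathscr P\times(0,1)$.*

*(iii) If $m(\nu)=\mu$, then $\mathbb E\exp(nD(\hat\nu_n,\mu))\le e(n+1)$.*

*Proof.* (i) The first two inequalities follow from Pinsker's inequality and (2). If $m(G)\ge\mu$, then $G'=(1-\delta)G+\delta\nu$ has mean at least $\mu-\delta$, and convexity gives $\mathrm{KL}(\nu\|G')\le(1-\delta)\mathrm{KL}(\nu\|G)$.

(ii) The objective in (2) is concave in $\lambda$ and vanishes at zero. Restricting to $\lambda\le1-\theta$ therefore loses at most $\theta\log\frac1{1-\mu}$. The restricted maximum is jointly continuous, and it converges to $D$ locally uniformly as $\theta\to0$.

(iii) Let $z_i=(\mu-X_i)/(1-\mu)\ge-1$, and let $\lambda^*$ attain (2) for $\hat\nu_n$. For $u\in[0,1]$, the value $\lambda=(n\lambda^*+u)/(n+1)$ satisfies $1+\lambda z_i\ge\frac n{n+1}(1+\lambda^*z_i)$. These values fill an interval of length $1/(n+1)$, so
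$$\int_0^1\prod_{i\le n}(1+\lambda z_i)\,d\lambda\ge\frac{\exp(nD(\hat\nu_n,\mu))}{e(n+1)}.$$
The left-hand side has expectation one. ∎

## B. Proofs

### B.1 Proofs of results from Section 4.1

Theorem 4.1 rests on the following lemma. It says that a better arm can imitate the entire sequence of summaries of $\nu$ at an exponential cost arbitrarily close to $D_s$.

**Lemma B.1.** *Suppose that (a) or (b) of Definition 3.3 holds. Let $m(\nu)<\mu<1$ and $\kappa>D_s(\nu,\mu)$. Then there are i.i.d. pairs $(X_i,X_i')$ in $[0,1]^2$, with $X_i\sim\nu$ and $\mu<\mathbb E X_i'<1$, that have the following property. Let $\hat\nu_i$ and $\hat\nu_i'$ be the empirical distributions of the two sequences, and set*
$$H_n=\big\{\|s(\hat\nu_i)-s(\hat\nu_i')\|_\infty\le\tau_i\text{ for all }i\le n\big\},\qquad p_n=\mathbb P(H_n\mid X_1,X_2,\dots).$$
*Almost surely, $p_n\ge e^{-\kappa n}$ for all large $n$.*

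*Proof.* **The coupling.** Choose $\rho$ and $G$ with $s(\rho)=s(\nu)$, $m(G)\ge\mu$ and $\mathrm{KL}(\rho\|G)<\kappa$. By mixing a little of the point mass $\delta_1$ into $G$, we may assume that $m(G)>\mu$. Next, mix the same small proportion of $\nu$ into both $\rho$ and $G$. This keeps $m(G)>\mu$, preserves $s(\rho)$ because level sets are convex, and does not increase the divergence. We may therefore assume that $\nu\ll\rho$.

Put $J=\mathrm{KL}(\rho\|G)$, and choose $\epsilon>0$ with $J+4\epsilon<\kappa$. Choose $\eta\in(0,1)$ with $1-\eta\ge e^{-\epsilon}$ and $\eta\,m(\nu)+(1-\eta)m(G)>\mu$. Draw $X=(X_i)$ i.i.d. from $\nu$. Independently at each step, with probability $\eta$ make a *copy* $X_i'=X_i$, and otherwise make a *fresh* draw $X_i'\sim G$. Then $\mu<\mathbb E X_i'<1$.

For every $c>0$, all sufficiently large $k$ and all Borel sets $F\subseteq[0,1]^k$,
$$\rho^{\otimes k}(F)\ge c\quad\Longrightarrow\quad(1-\eta)^k\,G^{\otimes k}(F)\ge e^{-k(J+3\epsilon)}.\tag{6}$$
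Indeed, by the law of large numbers, $d\rho^{\otimes k}/dG^{\otimes k}\le e^{k(J+\epsilon)}$ outside a set of $\rho^{\otimes k}$-measure at most $c/2$. Hence $G^{\otimes k}(F)\ge\frac c2e^{-k(J+\epsilon)}$, which gives (6) for large $k$. The quantity bounded in (6) is the probability, given $X$, that $k$ specified steps are all fresh and their values fall in $F$.

**Case (a).** Centre $\phi$ so that $\mathbb E_\nu\phi=\mathbb E_\rho\phi=0$, and write $|\cdot|$ for the Euclidean norm. Let $V$ be the linear span of the support of the law of $\phi$ under $\rho$. The covariance of this law is nondegenerate on $V$. Since $\nu\ll\rho$, we also have $\phi(X_i)\in V$ almost surely.

Choose $b>0$ with $b^{-2}\,\mathbb E_\nu|\phi|^2\log(1/\eta)\le\epsilon$. There is $c>0$ such that, for all large $k$ and all $z\in V$ with $|z|\le(b+1)\sqrt k$,
$$\rho^{\otimes k}\Big\{x:\ \sum_{j\le k}\phi(x_j)\in V,\ \ \Big|z+\sum_{j\le k}\phi(x_j)\Big|\le\sqrt k\Big\}\ge c.\tag{7}$$
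To see this, cover the ball of radius $b+1$ in $V$ by finitely many open balls of radius $1/2$ centred in $V$. By the central limit theorem, $k^{-1/2}\sum_j\phi(x_j)$ falls in each of them with probability bounded away from zero. One of them contains $-z/\sqrt k$.

Fix $k$ for which (6) and (7) hold with this $c$. Choose $n_0$ such that $i\tau_i\ge\sqrt k+2k\sup|\phi|$ for all $i>n_0$. Split the steps after $n_0$ into blocks of length $k$. Call a block *typical* if the sum of $\phi(X_j)$ over it has norm at most $b\sqrt k$. Let
$$\Delta_i=\sum_{j\le i}\big(\phi(X_j')-\phi(X_j)\big)=i\,\big(s(\hat\nu_i')-s(\hat\nu_i)\big).$$
Given $X$, impose two requirements:

- The first $n_0$ steps, and all steps in atypical blocks, are copies.
- Each typical block consists of fresh draws and ends with $\Delta\in V$ and $|\Delta|\le\sqrt k$.

If the earlier requirements hold, each block starts with $\Delta\in V$ and $|\Delta|\le\sqrt k$. Throughout that block we then have $|\Delta_i|\le\sqrt k+2k\sup|\phi|\le i\tau_i$. Thus $H_n$ holds whenever the requirements hold through the block containing step $n$.

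For a typical block, apply (7) with $z$ equal to the starting value of $\Delta$ minus the block sum of $\phi(X_j)$. By (6), its requirement has probability at least $e^{-k(J+3\epsilon)}$, given $X$ and any past that meets the requirements. For an atypical block the probability is $\eta^k$. By Markov's inequality and the strong law, the limiting fraction of atypical blocks is at most $b^{-2}\mathbb E_\nu|\phi|^2$. Hence, almost surely,
$$\liminf_n n^{-1}\log p_n\ge-(J+4\epsilon)>-\kappa.$$

**Case (b).** By (5) and Borel–Cantelli, $\sup_i i^{1/3}W_1(\hat\nu_i,\nu)$ is almost surely finite, and the same holds for samples from $\rho$. Given $X$, we can therefore choose $C$ with two properties. First, $W_1(\hat\nu_i,\nu)\le Ci^{-1/3}$ for all $i$. Second, $\rho^{\otimes k}(F_k)\ge1/2$ for all $k$, where $F_k$ is the set of sequences whose first $j$ terms have empirical distribution within $Cj^{-1/3}$ of $\rho$ for every $j\le k$.

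Choose $n_0$ such that $2Ci^{-1/3}\le i^{-1/4}$ and $\tau_i\ge2\omega(i^{-1/4})$ for $i>n_0$. Require that the first $n_0$ steps are copies, and that the next $n-n_0$ are fresh and fall in $F_{n-n_0}$. For $n_0<i\le n$, convexity of $W_1$ gives
$$W_1\Big(\hat\nu_i',\ \tfrac{n_0}i\nu+\big(1-\tfrac{n_0}i\big)\rho\Big)\le\frac{Cn_0^{2/3}+C(i-n_0)^{2/3}}i\le i^{-1/4}.$$
This mixture has summary $s(\nu)$. Thus $s(\hat\nu_i')$ and $s(\hat\nu_i)$ are both within $\omega(i^{-1/4})$ of $s(\nu)$, and $H_n$ holds. By (6), $p_n\ge\eta^{n_0}e^{-n(J+3\epsilon)}\ge e^{-\kappa n}$ for large $n$. ∎

**Proof of Theorem 4.1.** Fix $\kappa>D_s(\nu_a,\mu^*)$ and $\alpha\in(0,1)$, and take the pairs given by Lemma B.1 for $\nu_a$ and $\mu^*$. Run the policy twice, with the same internal randomness and the same rewards and exact readings on all other arms.

- In the first run, arm $a$ has rewards $X_i$ and exact readings.
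- In the second run, arm $a$ has rewards $X_i'$. Its reading is $s(\hat\nu_i)$ if this is within $\tau_i$ of $s(\hat\nu_i')$, and is $s(\hat\nu_i')$ otherwise.

The second run uses a valid reading mechanism, because $X_i$ can be generated from its conditional law given $X_i'$. Neither this mechanism nor the bandit depends on $T$.

Let $n=\lfloor(1-\alpha)\kappa^{-1}\log T\rfloor$, and let $E$ and $E'$ be the events $\{N_a(T)\le n\}$ in the two runs. On $E\cap H_n$, the runs agree through round $T$. The event $E$ depends only on $X$ and on randomness independent of the pairs. Therefore
$$\mathbb P(E')\ge\mathbb E[\mathbf 1_E\,p_n]\ge e^{-\kappa n}\big(\mathbb P(E)-o(1)\big).\tag{8}$$
In the second run, $a$ is the unique optimal arm. Stability and Markov's inequality, applied to the pulls of the other arms, give $\mathbb P(E')=o(T^{\alpha/2-1})$. Since $e^{\kappa n}\le T^{1-\alpha}$, inequality (8) forces $\mathbb P(E)\to0$. Hence $\liminf\mathbb E N_a(T)/\log T\ge(1-\alpha)/\kappa$. Let $\alpha\downarrow0$ and $\kappa\downarrow D_s(\nu_a,\mu^*)$. ∎

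The upper bounds all follow from one lemma. Its decomposition of the regret follows Honda and Takemura (2010; 2015).

**Lemma B.2.** *Let $\mathrm{dist}$ be a continuous pseudometric on $\mathscr P$ with $\mathrm{dist}(\rho,\rho')\ge|m(\rho)-m(\rho')|$. Suppose that, for every arm and with deterministic $o(1)$ terms as $n\to\infty$:*

- **(C1)** *$\mathrm{dist}(\rho,\hat\nu_{a,n})\le o(1)$ uniformly over $\rho\in I_{a,n}$;*
- **(C2)** *$\Xi_{a,n}(\mu)\le D(\hat\nu_{a,n},\mu)+o(1)$ for each fixed $\mu\in(0,1)$.*

*Then Algorithm 1 satisfies $\mathbb E N_a(T)\le\kappa^{-1}\log T+O(1)$ whenever $0<\kappa<\min\{D(\rho,\mu^*):\mathrm{dist}(\rho,\nu_a)=0\}$.*

*Proof.* The schedule has two properties. For $n\ge2$, the $(n+1)$th pull of an arm is triggered by a round at which the arm has $n$ pulls and is eligible. Also, an eligible arm is pulled within $2A$ rounds.

By compactness and Lemma A.1(ii), there is $\delta\in(0,\mu^*)$ such that $D(\rho,\mu^*-\delta)\ge\kappa$ whenever $\mathrm{dist}(\rho,\nu_a)\le\delta$. Put $\mu'=\mu^*-\delta$. Call round $t$ *good* if $\tilde\mu(t)\ge\mu'$, and *bad* otherwise.

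Suppose that arm $a$ has $n$ pulls and is eligible at a good round $t\le T$. Then $n\,\Xi_{a,n}(\mu')\le\log T$. If $n$ exceeds a constant and $\mathrm{dist}(\hat\nu_{a,n},\nu_a)\le\delta/2$, then (C1) gives $\Xi_{a,n}(\mu')\ge\kappa$, and so $n\le\kappa^{-1}\log T$. By (5) and continuity, $\sum_n\mathbb P(\mathrm{dist}(\hat\nu_{a,n},\nu_a)>\delta/2)<\infty$. Good rounds therefore trigger at most $\kappa^{-1}\log T+O(1)$ pulls of $a$ in expectation.

It remains to show that the expected number of bad rounds is finite. Let arm 1 be optimal. A bad round with $N_1(t)=n$ requires $\tilde m_{1,n}<\mu'$. Arm 1 is eligible at any such round with $t\ge n\exp(n\,\Xi_{1,n}(\mu'))$. The number of bad rounds is thus at most
$$\sum_{n\ge1}\mathbf 1\{\tilde m_{1,n}<\mu'\}\,(2A+n)\exp\big(n\,\Xi_{1,n}(\mu')\big).$$
Each term is bounded, by Lemma A.1(i). Write $D_n=D(\hat\nu_{1,n},\mu^*)$. For large $n$, the event $\tilde m_{1,n}<\mu'$ and (C1) imply $m(\hat\nu_{1,n})\le\mu^*-\delta/2$, and hence $D_n\ge\delta^2/2$. On this event, (C2) and Lemma A.1(i) give
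$$\Xi_{1,n}(\mu')\le(1-\delta)D_n+o(1)\le D_n-\delta^3/4.$$
By Lemma A.1(iii), the $n$th term has expectation at most $e(n+1)(2A+n)e^{-n\delta^3/4}$ for large $n$. This is summable. ∎

**Proof of Theorem 4.2.** Take $\mathrm{dist}(\rho,\rho')=\|s(\rho)-s(\rho')\|_\infty$. Both imputation rules satisfy (C1) with the bound $2\tau_n$. The cautious rule satisfies (C2) because $\hat\nu_{a,n}\in I_{a,n}$.

For the plug-in rule we use Theorem 3 of Honda and Takemura (2012). For even $d$, let $\mathscr U$ consist of the laws supported on $\{1\}$ and at most $d/2$ further points. For odd $d$, use $\{0,1\}$ and at most $(d-1)/2$ further points. Their theorem states that each $M\in s_d(\mathscr P)$ is the moment vector of exactly one law $\rho_M\in\mathscr U$, and that $\rho_M$ minimises $D(\cdot,\mu)$ among laws with these moments.

Since $\mathscr U$ is compact, the map $M\mapsto\rho_M$ is continuous. Hence $M\mapsto D(\rho_M,\mu)$ is uniformly continuous, and
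$$\Xi_{a,n}(\mu)\le D_{s_d}(\hat\nu_{a,n},\mu)+o(1)\le D(\hat\nu_{a,n},\mu)+o(1).$$
Lemma B.2 now applies to both rules. Stability follows because $D_s(\nu_a,\mu^*)\ge2(\mu^*-m(\nu_a))^2>0$. ∎

**Proof of Proposition 4.4.** (i) Apply Lemma B.1 with the tolerance $\tau_i'=(\tau_i/i)^{1/2}$, for which $i\tau_i'\to\infty$ and $\tau_i'/\tau_i\to0$. Let $q(x)$ be the probability of $\{N_a(T)\le n\}$ under Laplace noise, given that the first $n$ rewards of arm $a$ are $x$. This event involves only the first $n$ readings of that arm. On $H_n$, comparing their densities gives
$$q(X')\ge\exp\Big(-d\sum_{i\le n}\tau_i'/\tau_i\Big)\,q(X)=e^{-o(n)}q(X).$$
Taking expectations yields (8) with an additional factor $e^{-o(n)}=T^{-o(1)}$. The rest of the proof of Theorem 4.1 is unchanged.

(ii) Let $\tilde X_n$ be $nR_{a,n}-(n-1)R_{a,n-1}$, clipped to $[0,1]$, where the second term is absent for $n=1$. It differs from the $n$th reward by at most $e_n=n\tau_n+(n-1)\tau_{n-1}\to0$. Let $I_{a,n}$ be the closed $W_1$-ball of radius $n^{-1}\sum_{i\le n}e_i$ around the empirical distribution of $\tilde X_1,\dots,\tilde X_n$. This ball contains $\hat\nu_{a,n}$, and its radius tends to zero. Apply Lemma B.2 with $\mathrm{dist}=W_1$. ∎

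### B.2 Proofs of results from Section 4.2

We use the variables $Y=1-X$ and $w=1-\mu$. Substituting $\lambda=w/(v+w)$ with $v>0$ turns the integrand of (2) into
$$g_v(y)=\log\frac{v+y}{v+w}=\frac{y-w}{v+w}-(y-w)^2\int_v^\infty\frac{du}{(u+w)^2(u+y)}.\tag{9}$$
The second equality holds because both sides have the same derivative in $v$ and vanish as $v\to\infty$.

We first prove two auxiliary lemmas, which bound the deficiency from above and from below.

**Lemma B.3.** *Let $s$ be additive, and let $\mathcal F$ be the span of $1$ and the coordinates of $\phi$, viewed as functions of $y$. Let $m(\nu)<\mu<1$ and $\delta>0$. Suppose that $P_u(y)$ is continuous on $\{u\ge\delta,\ 0\le y\le1\}$, that $(y-w)^2P_u(y)\in\mathcal F$ for each $u$, and that*
$$\frac1{u+y}\le P_u(y)\le\frac{1+\xi(u)}{u+y}$$
*for a bounded measurable function $\xi$. Then*
$$1-\frac{D_s(\nu,\mu)}{D(\nu,\mu)}\le\frac\delta w+\frac2w\min\Big\{\sup_{u\ge\delta}\xi(u),\ \frac1w\int_\delta^\infty\xi(u)\,du\Big\}.$$

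*Proof.* The claim is trivial if $\delta\ge w$, so assume that $\delta<w$. Write $D=D(\nu,\mu)>0$, and let $\lambda^*>0$ attain (2). Put $\lambda=(1-\delta/w)\lambda^*$ and $v=w(1-\lambda)/\lambda\ge\delta$. Concavity in $\lambda$ gives
$$\mathbb E_\nu\,g_v(Y)\ge(1-\delta/w)D.\tag{10}$$

Let $Z=(Y-w)/(v+w)$, so that $1+Z\in(0,1/w]$. The objective in (2) has nonnegative derivative at $\lambda<\lambda^*$, which means that $\mathbb E_\nu[Z/(1+Z)]\ge0$. On $(0,1/w]$, the function $x\log x-x+1$ has second derivative at least $w$, so it is at least $w(x-1)^2/2$. Dividing by $x=1+Z$, we obtain
$$D\ge\mathbb E_\nu\Big[\log(1+Z)-\frac Z{1+Z}\Big]\ge\frac w2\,\mathbb E_\nu\frac{Z^2}{1+Z}=\frac w{2(v+w)}\,\mathbb E_\nu\frac{(Y-w)^2}{v+Y}.\tag{11}$$

Define $f$ by replacing $1/(u+y)$ with $P_u(y)$ in (9). Then $f\le g_v$. Also $f\in\mathcal F$, since $\mathcal F$ is finite-dimensional and contains the affine functions. Every $\rho$ with $s(\rho)=s(\nu)$ therefore satisfies
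$$D(\rho,\mu)\ge\mathbb E_\rho\,g_v\ge\mathbb E_\rho f=\mathbb E_\nu f.$$
Using $u+y\ge v+y$ and then (11),
$$\mathbb E_\nu[g_v-f]\le\mathbb E_\nu\Big[\frac{(Y-w)^2}{v+Y}\Big]\int_v^\infty\frac{\xi(u)\,du}{(u+w)^2}\le\frac{2D}w\int_v^\infty\frac{v+w}{(u+w)^2}\,\xi(u)\,du.$$
The weight $(v+w)/(u+w)^2$ integrates to one and is at most $1/w$. Combining this with (10) proves the claim. ∎

For a finitely supported signed measure $\sigma$ on $[0,1]$ with total mass zero and $\|\sigma_+\|\le1$, let $\nu_\sigma$ be the law under which $Y$ has distribution $\sigma_++(1-\|\sigma_+\|)\delta_{1/2}$. Set
$$L_\sigma(v)=\int\log(v+y)\,d\sigma(y).$$

**Lemma B.4.** *Suppose that $s(\nu_\sigma)=s(\nu_{-\sigma})$, that $v\in(0,2]$, and that $\int(v+y)^{-1}d|\sigma|\le1/25$. Then $\Lambda_h(s)\ge|L_\sigma(v)|/2$.*

*Proof.* The claim is trivial if $L_\sigma(v)=0$, so by symmetry assume that $L_\sigma(v)>0$. Define $w$ by $(v+w)^{-1}=\mathbb E_{\nu_{-\sigma}}(v+Y)^{-1}$, and let $\mu=1-w$. Since $v\le2$,
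$$\frac1{v+w}\le\frac1{v+1/2}+\frac1{25}\le\frac1{v+1/4}.$$
Thus $w\ge1/4\ge h$. Also $w<1$, because $\|\sigma\|\le3/25$ and so $\nu_{-\sigma}$ has an atom at $1/2$.

By the choice of $w$, the point $\lambda=w/(v+w)$ is stationary for the concave objective (2) at $\nu_{-\sigma}$. Hence $D(\nu_{-\sigma},\mu)=\mathbb E_{\nu_{-\sigma}}g_v$, and
$$D(\nu_\sigma,\mu)\ge\mathbb E_{\nu_\sigma}g_v=D(\nu_{-\sigma},\mu)+L_\sigma(v)\ge D_s(\nu_\sigma,\mu)+L_\sigma(v).$$
In particular $D(\nu_\sigma,\mu)>0$, so $m(\nu_\sigma)<\mu$. Divide by $D(\nu_\sigma,\mu)\le\log4<2$. ∎

**Proof of Theorem 4.6.** *Upper bound.* Let $k=d-1\ge2$, let $T_k$ be the Chebyshev polynomial of degree $k$, and put $r(y)=1-T_k(1-2y)$. Then $0\le r\le2$ on $[0,1]$. The Taylor coefficients of $T_k$ at $1$ are nonnegative, and $T_k''(1)=k^2(k^2-1)/3$. For $u>0$ this gives
$$-r(-u)=T_k(1+2u)-1\ge\tfrac23k^2(k^2-1)u^2\ge\tfrac12k^4u^2.$$
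The function
$$P_u(y)=\frac{1-r(y)/r(-u)}{u+y}$$
is a polynomial in $y$ of degree $k-1$, so $(y-w)^2P_u(y)$ has degree $d$. Lemma B.3 applies with $\xi(u)=4/(k^4u^2)$, and bounds the relative loss by $\delta/w+8/(w^2k^4\delta)$. Taking $\delta=3/(k^2\sqrt w)$ gives at most $6/(w^{3/2}k^2)$. Finally, $w\ge h$.

*Lower bound.* Let $n=d+1$, $\theta_i=i\pi/n$ and $y_i=(1-\cos\theta_i)/2$. Define
$$\sigma_0=\frac1{2n}\sum_{i=0}^{2n-1}(-1)^i\delta_{y_i}.$$
Coinciding nodes have equal signs, so $|\sigma_0|$ is the same sum without the signs. Write $y=(1-\cos\theta)/2$. The integral of $\cos j\theta$ against $\sigma_0$ is one if $j$ is an odd multiple of $n$, and zero otherwise. Against $|\sigma_0|$ it is one if $j$ is a multiple of $2n$, and zero otherwise. In particular, $\sigma_0$ annihilates polynomials of degree at most $d$.

Let $t=1/n$ and $v=(\cosh t-1)/2\in(0,2]$, so that $v+y=(\cosh t-\cos\theta)/2$. We use the Fourier series
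$$\log(\cosh t-\cos\theta)=t-\log2-2\sum_{j\ge1}\frac{e^{-jt}}j\cos j\theta,\qquad\frac{\sinh t}{\cosh t-\cos\theta}=1+2\sum_{j\ge1}e^{-jt}\cos j\theta.$$
They give
$$|L_{\sigma_0}(v)|\ge\frac2{en},\qquad\int\frac{d|\sigma_0|}{v+y}=\frac{2\coth1}{\sinh t}<3n.$$
Lemma B.4 with $\sigma=\sigma_0/(75n)$ yields $\Lambda_h(s_d)\ge1/(75en^2)\ge1/(204n^2)$. ∎

**Proof of Theorem 4.7.** (i) We use a rational function with geometrically spaced poles, as in Newman (1964). See Beckermann and Townsend (2017) for the use of such functions with Cauchy kernels. Put $\delta=2^{-k}$ and
$$B(z)=\prod_{j=0}^k\Big(\frac{z-2^{-j}}{z+2^{-j}}\Big)^k.$$
Then $B(-z)=1/B(z)$, and $|B|\le1$ on $[0,\infty)$. For $z\in[\delta,2]$, some $j\le k$ has $2^jz\in[1,2]$, so $|B(z)|\le3^{-k}$. For $u\ge\delta$, define
$$P_u(y)=\frac{1-B(u-\delta)B(y+\delta)}{(1-3^{-k})(u+y)}.$$
This satisfies the two-sided bound of Lemma B.3 with $\xi=2\cdot3^{-k}/(1-3^{-k})\le3^{1-k}$.

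If $B(u-\delta)\ne0$, the numerator vanishes at $y=-u$. Otherwise, $P_u$ is a multiple of $(y+\delta+2^{-j})^{-1}$ for some $j$. In both cases $P_u$ vanishes at infinity, and its poles lie among the points $-\delta-2^{-j}$ and have order at most $k$. By partial fractions, $(y-w)^2P_u(y)$ is a linear combination of $1$, $y$ and the functions $(y+\delta+2^{-j})^{-i}$, so it belongs to $\mathcal F$. Lemma B.3 gives
$$\Lambda_h(s)\le\frac{2^{-k}+6\cdot3^{-k}}h\le\frac{5\cdot2^{-k}}h.$$

(ii) We use the Borsuk–Ulam theorem in the manner of DeVore et al. (1989). Let $n=d+2$, $y_i=e^{-i/\sqrt n}$ for $1\le i\le n$, $\gamma=e^{-\sqrt n}$ and $\eta=\gamma/25$. The signed measures on $\{y_i\}$ with total mass zero and total variation $\eta$ form a centrally symmetric $d$-dimensional sphere. The map $\sigma\mapsto s(\nu_\sigma)\in\mathbb R^d$ is continuous on this sphere, so some $\sigma$ satisfies $s(\nu_\sigma)=s(\nu_{-\sigma})$. Since $\eta/\gamma=1/25$, Lemma B.4 applies to every $v\in[\gamma,2]$. It remains to find such a $v$ at which $|L_\sigma|$ is large.

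We have $L_\sigma'(y_j)=\sum_i\sigma_i/(y_i+y_j)$. The inverse of this Cauchy matrix has entries $b_ib_j/(y_i+y_j)$, where
$$b_i=2y_i\prod_{l\ne i}\frac{y_i+y_l}{y_i-y_l}$$
(Schechter, 1959). The factor indexed by $l$ has absolute value $\coth\big(|i-l|/(2\sqrt n)\big)$, and
$$\sum_{j\ge1}\log\coth\frac j{2\sqrt n}\le\sqrt n\int_0^\infty\log\coth\frac t2\,dt=\frac{\pi^2\sqrt n}4.$$
Thus $|b_i|\le2y_ie^{\pi^2\sqrt n/2}$, and every entry of the inverse has absolute value at most $2e^{\pi^2\sqrt n}$. Consequently, for some $j$,
$$\beta:=|L_\sigma'(y_j)|\ge\frac\eta{2n^2e^{\pi^2\sqrt n}}.$$

On $[\gamma,\infty)$ we have $|L_\sigma'|\le\eta/\gamma$ and $|L_\sigma''|\le\eta/\gamma^2$. Put $\ell=\beta\gamma^2/(2\eta)\le1$. On $[y_j,y_j+\ell]\subseteq[\gamma,2]$, the derivative $L_\sigma'$ keeps its sign and has absolute value at least $\beta/2$. At one endpoint $v$ of this interval, therefore, $|L_\sigma(v)|\ge\beta\ell/4=\beta^2\gamma^2/(8\eta)$. Lemma B.4 gives
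$$\Lambda_h(s)\ge\frac{\beta^2\gamma^2}{16\eta}\ge\frac{e^{-(3+2\pi^2)\sqrt n}}{1600\,n^4}\ge e^{-C\sqrt d}$$
for an absolute constant $C$. ∎
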